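# Weisfeiler-Leman equivalence and common covers: a proof by exchange

Claude

*Autonomous unpublished manuscript*

## Abstract

Two finite connected graphs are Weisfeiler-Leman equivalent exactly when they have equal order and the same universal cover, and exactly when they have equal order and a common finite cover. The difficult part of this statement is Leighton's graph covering theorem. We prove the whole statement from the definitions, using one explicit involution: the two ends of an edge of the first graph each propose an image for it in the second, and crossing the edge exchanges the proposals. The construction has no multiplicities to compute, no gluing equations to solve and no pieces to match. It also applies to infinite graphs, and so replaces the separate argument usually given for universal covers.

## 1. Introduction

A message passing Graph Neural Network (GNN) cannot separate two graphs unless the Weisfeiler-Leman (WL) test separates them (Morris et al., 2019; Xu et al., 2019). Bamberger (2022) described the equivalence classes of this test through covering maps, by recasting a theorem of Leighton (1982).

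In this paper we give a short, self-contained proof of that description. As in Bamberger's paper, graphs are countable and have bounded degree.

**Theorem 1.1** (Leighton, 1982; Bamberger, 2022). *Let $G$ and $G'$ be connected graphs on which the WL test terminates. The following are equivalent:*

*(a) $G$ and $G'$ are WL equivalent;*

*(b) $G$ and $G'$ have equal order and isomorphic universal covers.*

*If $G$ and $G'$ are finite, the test always terminates, and these conditions are also equivalent to:*

*(c) $G$ and $G'$ have equal order and a common finite cover.*

The two provisos only say when the conditions make sense. The test must terminate to give a verdict, and only a finite graph can have a finite cover (see also Appendix B).

Bamberger's argument concerns (a) and (b), and condition (c) is quoted from Leighton. We obtain both (b) and (c) from a single construction, Lemma 2.6. The same lemmas give the classification for disconnected graphs, which is proved in Appendix A.

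**Theorem 1.2** (Bamberger, 2022). *Let $G$ and $G'$ be graphs on which the WL test terminates. They are WL equivalent if and only if their components can be grouped into disjoint unions $G=\bigoplus_\alpha G_\alpha$ and $G'=\bigoplus_\alpha G'_\alpha$ such that, for every $\alpha$,*

- *$G_\alpha$ and $G'_\alpha$ have equal order;*
- *some graph $H_\alpha$ covers every component of $G_\alpha$ and of $G'_\alpha$.*

*When $G_\alpha$ is finite, $H_\alpha$ may be taken finite.*

### 1.1. Related work

**Coverings:** Common finite covers were constructed for regular graphs by Angluin and Gardiner (1981), and in general by Leighton (1982). Bass and Kulkarni (1990) gave a proof using tree lattices. Touikan (2025) compares the known strategies.

The closest work to ours, and the shortest earlier proof we know, is Leighton's as presented by Neumann (2010, Section 1). It counts the vertices and edges of each color and uses a common multiple of these counts to solve a system of balance equations. It then takes the resulting numbers of copies of vertex pairs and edge pairs, and attaches them through auxiliary bijections.

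Later proofs glue copies of stars, after checking that equally many lie on the two sides of each edge. Woodhouse (2021) checks this with Haar measure, and Shepherd (2022) with an orbit-stabilizer theorem for groupoids. Klavík et al. (2027, Lemma 4.3) also build stars first and then pair their half-edges.

We borrow the following ideas. Numbering neighbors by a cyclic group and shifting the numbers is part of Leighton's proof. Bijections between stars are the local pieces of Woodhouse and Shepherd. Describing a cover by one permutation per edge is due to Gross and Tucker (1977). Adding direct factors to make the two ends of an edge agree appears in Neumann (2010, Section 4), for the case where the colors form a tree. What is new, to our knowledge, is to carry a local piece for *every* vertex at once and to move by exchanging coordinates. This removes the balancing and gluing steps.

**GNN expressiveness:** The link between color refinement and universal covers goes back to Angluin (1980) and Leighton (1982); see also Krebs and Verbitsky (2015). Bamberger (2022) applies it to GNNs, and proves that (a) implies (b) by growing an isomorphism of trees one vertex at a time. That induction is not needed here. Our converse direction uses two standard observations, Lemmas 2.8 and 2.9, whose proofs we include.

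## 2. Proof of the main Theorem

### 2.1. Definitions

We first fix the language of graphs and coverings.

**Definition 2.1.** A *graph* $G$ has a nonempty countable vertex set $\mathcal V(G)$ and a symmetric set $\mathcal E(G)$ of ordered pairs of vertices, called *edges* and written $uv$ or $(u,v)$. We put $\mathcal N(u)=\{v: uv\in\mathcal E(G)\}$, and assume that these sets have bounded size. The *order* of $G$ is $|\mathcal V(G)|$.

**Definition 2.2.** A *covering* $\pi:H\to G$ is a surjection $\mathcal V(H)\to\mathcal V(G)$ that maps $\mathcal N(h)$ bijectively onto $\mathcal N(\pi(h))$ for every vertex $h$. A *universal cover* of a connected graph is a tree that covers it.

A composite of coverings is a covering. When $G$ is connected, surjectivity follows from the condition on neighbors, since the image is closed under taking neighbors.

*Remark 2.3.* We recall why a connected graph $G$ has exactly one universal cover up to isomorphism. Fix a vertex $v_0$. The walks $v_0v_1\dots v_k$ with $v_{s+1}\ne v_{s-1}$ for $0<s<k$ form a tree $T$, in which each walk is adjacent to its one-step extensions. The endpoint map $T\to G$ is a covering. If $S$ is any tree covering $G$, these walks lift bijectively to the paths of $S$ that start at a fixed preimage of $v_0$. Taking the endpoint of the lift gives $T\cong S$.

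Next come colorings and the WL test.

**Definition 2.4.** A vertex coloring is *equitable* if there are numbers $d_{ij}$ such that every vertex of color $i$ has exactly $d_{ij}$ neighbors of color $j$.

**Definition 2.5.** *Color refinement* is the sequence of colorings
$$c_0(v)=0,\qquad c_{t+1}(v)=\big(c_t(v),\ \{\!\{c_t(w):w\in\mathcal N(v)\}\!\}\big),$$
where double braces denote a multiset. The *WL test* on $G$ and $G'$ *terminates* if $c_t$ and $c_{t+1}$ induce the same partition of the disjoint union $G\oplus G'$ for some $t$. The first such $c_t$ is the *stable coloring*. The graphs are *WL equivalent* if each stable color occurs equally often in $G$ and in $G'$.

Each partition refines the previous one, so the test terminates on finite graphs. The stable coloring is equitable, because $c_t(v)$ determines $c_{t+1}(v)$. It has finitely many colors, by bounded degree and induction on $t$.

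### 2.2. Lemmas and Proofs

We begin with the construction of a common cover.

**Lemma 2.6** (Exchange). *Let $G$ and $G'$ be connected graphs. Suppose that $G\oplus G'$ has an equitable coloring in which every color of $G$ occurs in $G'$. Then some connected graph $H$ covers both $G$ and $G'$, and $H$ can be taken finite if $G$ and $G'$ are finite.*

*Proof.* Whenever $d_{ij}>0$, number the color-$j$ neighbors of each color-$i$ vertex, in both graphs, by the elements of $\mathbb Z/d_{ij}$.

Let $u$ be a vertex of $G$ of color $i$. A *chart* at $u$ consists of a vertex $x$ of $G'$ of color $i$, together with a *shift* $r_j\in\mathbb Z/d_{ij}$ for each $j$ with $d_{ij}>0$. It defines a bijection $\mathcal N(u)\to\mathcal N(x)$, which sends the $k$th neighbor of color $j$ to the $(k+r_j)$th neighbor of color $j$.

An *atlas* $a$ is a choice of one chart at every vertex of $G$, with no compatibility required. We write $a(u)$ for the vertex chosen at $u$, and $a_u:\mathcal N(u)\to\mathcal N(a(u))$ for the bijection. Atlases exist, and there are finitely many if both graphs are finite.

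Let $uv$ be an edge of $G$ from color $i$ to color $j$. Given an atlas $a$, each end proposes an image for this edge:
$$u\text{ proposes }\big(a(u),\,a_u(v)\big),\qquad v\text{ proposes }\big(a_v(u),\,a(v)\big).$$
Both proposals are edges of $G'$ from color $i$ to color $j$. The first depends only on $a(u)$ and the shift $r_j$ at $u$. Each edge $xy$ of $G'$ from color $i$ to color $j$ arises from exactly one setting of these two coordinates, since $x$ prescribes $a(u)$ and $y$ then prescribes the shift. The same holds for the second proposal, with $a(v)$ and the shift $r_i$ at $v$.

Hence there is a unique atlas $a^{uv}$ that agrees with $a$ outside these coordinates and in which **the two proposals are exchanged**. (If $uv$ is a loop, the proposals have the form $xy$ and $yx$, and resetting the first to $yx$ exchanges them.)

Reading the edge as $vu$ reverses both proposals and gives the same operation on atlases. Exchanging twice restores $a$, and after one exchange the proposal of $v$ ends at $a_u(v)$. Therefore
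$$(a^{uv})^{vu}=a\qquad\text{and}\qquad a^{uv}(v)=a_u(v).\tag{1}$$

Now take all pairs $(u,a)$ of a vertex of $G$ and an atlas, and declare the neighbors of $(u,a)$ to be
$$(v,\,a^{uv}),\qquad v\in\mathcal N(u).$$
This relation is symmetric by the first identity in (1). Let $H$ be any connected component. It has bounded degree, hence is countable, and it is finite if $G$ and $G'$ are. Define
$$\pi(u,a)=u,\qquad \pi'(u,a)=a(u).$$
The neighbor $(v,a^{uv})$ is sent to $v$ by $\pi$. By the second identity in (1), it is sent to $a_u(v)$ by $\pi'$. As $v$ runs through $\mathcal N(u)$, these images run exactly once through $\mathcal N(u)$ and $\mathcal N(a(u))$ respectively. So $\pi:H\to G$ and $\pi':H\to G'$ are coverings. ∎

*Remark 2.7.* In earlier gluing proofs, a count shows that the pieces on the two sides of an edge can be matched. Here the matching is the explicit map $a\mapsto a^{uv}$. The vertex $v$ must adopt the proposal of $u$, and its old proposal is stored at $u$, which makes the step reversible. The sizes of the color classes never appear.

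For the converse we show that a common cover fixes which colors occur, and that the order then fixes how often they occur.

**Lemma 2.8.** *If $\pi:H\to G$ is a covering, then $c_t(h)=c_t(\pi(h))$ for all $t$ and $h$. In particular, $c_t$ takes the same set of values on $H$ and on $G$.*

*Proof.* This is clear for $t=0$. If it holds for $t$, then the bijection $\mathcal N(h)\to\mathcal N(\pi(h))$ preserves $c_t$, so it holds for $t+1$. The last claim follows because $\pi$ is onto. ∎

**Lemma 2.9.** *Let $G$ and $G'$ have equal order. Suppose that $G\oplus G'$ has an equitable coloring with finitely many colors, all of which occur in every component. Then each color occurs equally often in $G$ and in $G'$.*

*Proof.* Let $n_i$ and $n'_i$ be the numbers of vertices of color $i$ in $G$ and $G'$. Reversal matches the edges from color $i$ to color $j$ with those from $j$ to $i$, so
$$n_id_{ij}=n_jd_{ji},\qquad n'_id_{ij}=n'_jd_{ji}.\tag{2}$$
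A walk in one component links any two colors by a chain in which consecutive colors $i,j$ have $d_{ij},d_{ji}>0$.

If the order is finite, (2) therefore shows that $n'_i/n_i$ does not depend on $i$. This ratio is $1$ because the orders agree. If the order is infinite, then some $n_i$ is infinite, and (2) makes them all countably infinite. The same applies to the $n'_i$. ∎

*Proof of Theorem 1.1.* Give $G\oplus G'$ its stable coloring.

Assume (a). Then the two graphs have equal order and the same colors, so Lemma 2.6 gives a connected common cover $H$. The universal cover of $H$ is a tree that covers both graphs, which proves (b). If the graphs are finite, so is $H$, which proves (c).

Assume (b) or (c). Then one graph covers both $G$ and $G'$, so they have the same stable colors by Lemma 2.8. Lemma 2.9 gives (a). ∎

*Remark 2.10.* Lemmas 2.6 and 2.8 make no assumption on the orders. On their own they prove Leighton's theorem in its usual form: two finite connected graphs with a common cover have a common finite cover.

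## 3. Conclusion

Both covering descriptions of WL equivalence come from one construction, whose verification consists of the two identities in (1). Counting is used only in the converse direction, where the conclusion is itself a count.

The construction does not aim at small covers. For finite graphs its number of sheets over $G$ is at most the number of atlases, and it can exceed the minimum possible (Appendix B). For bounds on the size of common covers we refer to Shepherd (2022).

## A. The disconnected case

*Proof of Theorem 1.2.* Give $G\oplus G'$ its stable coloring. If a component contains the color $i$, then its colors are exactly those reachable from $i$ by steps $j\to k$ with $d_{jk}>0$. So the color sets of two components are equal or disjoint.

Suppose that $G$ and $G'$ are WL equivalent, and group the components by their color set $\alpha$. Then $G_\alpha$ and $G'_\alpha$ consist of all the vertices of $G$ and $G'$ with color in $\alpha$, so they have equal order. By Lemma 2.6, any two components with color set $\alpha$ have a connected common cover, and hence the same universal cover. Take this tree as $H_\alpha$.

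Conversely, suppose that a grouping as in the theorem is given. By Lemma 2.8, all components of $G_\alpha\oplus G'_\alpha$ have the same color set. Apply Lemma 2.9 to $G_\alpha$ and $G'_\alpha$, and sum over $\alpha$. This shows that $G$ and $G'$ are WL equivalent.

Finally, let $G_\alpha$ be finite, and list the components of $G_\alpha\oplus G'_\alpha$ as $K_1,\dots,K_m$. Put $L_1=K_1$, and suppose that $L_s$ is a finite connected graph covering $K_1,\dots,K_s$. Pull the coloring of $K_1$ back to $L_s$, which preserves the color set and the numbers $d_{ij}$. Lemma 2.6 then gives a finite connected cover $L_{s+1}$ of both $L_s$ and $K_{s+1}$. Take $H_\alpha=L_m$. ∎

## B. Examples of covers

**The exchange on two cycles.** Let $G$ be the triangle on $\mathbb Z/3$ and $G'$ the square on $\mathbb Z/4$, with a single color. Number the neighbors $z+1$ and $z-1$ of each vertex $z$ by $0$ and $1$. An atlas with all shifts zero is a triple $(p,q,r)=(a(0),a(1),a(2))$ in $(\mathbb Z/4)^3$, and exchanges keep the shifts zero. One lap around the triangle gives
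$$(\underline p,\,q,\,r)\ \to\ (q-1,\,\underline{p+1},\,r)\ \to\ (q-1,\,r-1,\,\underline{p+2})\ \to\ (\underline{p+3},\,r-1,\,q-2),$$
where the underlined entry is the current position in $G'$. The first coordinate returns only after a multiple of four laps, and two laps add $(6,-3,-3)$. So the walk first closes after eight laps, and $H$ is a cycle of length $24$. The smallest common cover has length $12$.

**The provisos in Theorem 1.1.** Condition (c) does not extend to infinite graphs, even if "finite" is read as "with finitely many sheets". The square grid and the $4$-regular tree are WL equivalent. Every component of a common cover is a tree, and by Remark 2.3 a tree covering the grid has infinite fibers.

Without termination, (b) no longer forces equal color counts. A hexagon with infinite rays attached at two opposite vertices covers a triangle with one ray attached. These graphs have equal order and the same universal cover, but the first has two vertices of degree $3$ and the second has one.
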